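\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}\,}
\newcommand{\Med}{\mathrm{Med}}
\newcommand{\MAD}{\mathrm{MAD}}
\newcommand{\vs}{\hat v_n^*}
\newcommand{\xs}{\hat\xi_n^*}

\title{\bf A short proof of the Bahadur representations for the bootstrap median absolute deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The median absolute deviation (MAD) of a bootstrap sample has strong and weak Bahadur representations, due to Liu, Liu and Hu. We derive both from one binomial tail estimate and one deterministic comparison. The linear terms depend on only three counts, so they take at most $(n+1)^3$ values, and a union bound lets us check directly that they are close to the median and the MAD. The proof needs no preliminary consistency result, oscillation theorem or analysis of ties. It also improves the almost sure remainder from $O(n^{-3/4}\log n)$ to $O(n^{-3/4}(\log n)^{3/4})$ and corrects a sign in the original statement.
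\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a random variable $X$ with distribution function $F$ and median $v=\inf\{x:F(x)\ge 1/2\}$. Its median absolute deviation $\xi$ is the median of the distribution function $G$ of $|X-v|$. We assume throughout that
\begin{equation}\label{eq:A}
F \text{ is differentiable at } v \text{ and } v\pm\xi,\quad F'(v)>0,\quad G'(\xi)=F'(v-\xi)+F'(v+\xi)>0.
\end{equation}
In particular $F$ has no atom at these three points, so that
\begin{equation}\label{eq:half}
F(v)=F(v+\xi)-F(v-\xi)=\tfrac12 .
\end{equation}
Let $X_1,X_2,\ldots$ be independent copies of $X$, and let $F_n$ be the empirical distribution function of the first $n$. Given these, draw $X_1^*,\ldots,X_n^*$ independently from $F_n$, and call their empirical distribution function $F_n^*$. The usual sample median of the $X_i^*$ is written $\Med_n^*$, and that of the $|X_i^*-\Med_n^*|$ is written $\MAD_n^*$. This pair arises when one bootstraps robust estimators such as the projection depth weighted mean \citep{ZCH2004}.

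Linear approximations with an almost sure remainder go back to \citet{Bah1966} for sample quantiles. For the sample MAD, weak representations appear in \citet{HW1985} and \citet{Wel1986}, and strong ones in \citet{MS2009}. \citet{Zuo2015} treated bootstrap quantiles. The main result of \citet[Theorems 1 and 2]{LLH2018} is the strong representation of $\MAD_n^*$ and of its variants based on neighboring order statistics. Their proof establishes tail bounds for the two estimators, deduces a rate of convergence, and then substitutes the estimators into $F_n^*$. To finish, it takes three results from \citet{Zuo2015}: a uniform bound on the local oscillation of $F_n^*$, a bound on the number of ties, and the representation of the bootstrap median. Their weak representation has a separate proof, based on a lemma of \citet{Gho1971}.

We avoid these steps by never evaluating $F_n^*$ at the estimators. Instead we write down their expected linear approximations, perturb these by $\pm r$, and check by counting that the estimators are trapped nearby. The six points at which we count are functions of $F_n^*(v-\xi)$, $F_n^*(v)$ and $F_n^*(v+\xi)$. They therefore have only polynomially many possible positions, and an estimate for a fixed interval suffices.

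The ingredients have classical sources. Lemma~\ref{lem:count} uses the exponential moment method of \citet{Che1952}, and its union bound takes the place of the grid and interpolation in \citet{Bah1966}. That discreteness can replace uniformity is the idea behind Le Cam's discretized estimators \citep[see][Section 5.7]{vdV1998}; here no rounding is needed. Trapping an estimator near its linear approximation is familiar from convexity arguments \citep{Pol1991}, and it is well known that the median deviation is $1$-Lipschitz in its center. For a single quantile, \citet{GH2011} also avoid oscillation bounds, by conditioning on the number of observations below the population quantile. The order $(\log n/n)^{3/4}$ appears there and in \citet{Rei1989}. Our contribution is the combination of these ideas into a short proof for the bootstrap MAD.

The following notation treats all versions of the estimators together. Fix $\kappa\ge0$ and let $n>2\kappa$. Call $t$ a \emph{$\kappa$-median} of $y_1,\ldots,y_n$ if at least $n/2-\kappa$ of the $y_i$ are $\le t$ and at least $n/2-\kappa$ are $\ge t$. Then, for every $s$,
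\begin{equation}\label{eq:rule}
\#\{i:y_i\le s\}>\tfrac n2+\kappa\ \Longrightarrow\ t\le s,
\qquad
\#\{i:y_i< s\}<\tfrac n2-\kappa\ \Longrightarrow\ t\ge s .
\end{equation}
Let $\vs$ be any $\kappa$-median of the $X_i^*$, and $\xs$ any $\kappa$-median of the $|X_i^*-\vs|$, both chosen measurably. The case $\kappa=0$ includes $(\Med_n^*,\MAD_n^*)$. For fixed $l,m\ge1$, the case $\kappa=\max\{l,m\}/2$ includes the statistics $(\hat v^*_{n,l},\hat\xi^*_{n,m,l})$ of \citet{LLH2018}, which use the ranks $\lfloor (n+l)/2\rfloor$ and $\lfloor (n+m)/2\rfloor$. We put $\delta_n=(\log n/n)^{1/2}$ and write $F(I)$, $F_n(I)$, $F_n^*(I)$ for the masses of an interval $I$. The symbols $\P$, $\mathsf{E}$ and `a.s.' refer to the data and the resampling jointly. The bootstrap samples for different $n$ may depend on each other in any way.

Section~\ref{sec:strong} contains the whole proof of the strong representation. Section~\ref{sec:weak} obtains the weak one by changing $r$, and Section~\ref{sec:end} has some closing comments.

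\section{Strong Bahadur representation}\label{sec:strong}

We use two lemmas. The first is the only tail estimate in the paper.

\begin{lemma}\label{lem:count}
Let $\lambda_n\to0$ be positive constants. For each $n$, let $I_n$ be a random interval with values in a nonrandom family of at most $(n+1)^3$ intervals. Then a.s., for all large $n$,
\[
|F_n^*(I_n)-F(I_n)|\le 4\lambda_nF(I_n)+5\delta_n^2/\lambda_n .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
A binomial variable $Y$ with mean $\mu$ satisfies $\E e^{sY}\le e^{\mu(e^s-1)}\le e^{\mu(s+s^2)}$ for $|s|\le1$. Fix an interval $I$ and put $p=F(I)$. Then $N=nF_n(I)$ is binomial with mean $np$, and, given the data, $N^*=nF_n^*(I)$ is binomial with mean $N$. If $|s|\le1/2$ and $t=s+s^2$, then $|t|\le 3|s|/2<1$, so
\[
\E e^{sN^*}\le \E e^{tN}\le e^{np(t+t^2)}\le e^{np(s+4s^2)} .
\]
Once $\lambda_n\le1/2$, Markov's inequality with $s=\pm\lambda_n$ gives
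\[
\P\bigl(|N^*-np|>4\lambda_nnp+5\lambda_n^{-1}\log n\bigr)\le 2n^{-5}.
\]
The probability that this event occurs for some $I$ in the family is at most $2(n+1)^3n^{-5}$. This is summable, so the Borel--Cantelli lemma applies.
\end{proof}

The linear terms of the representation are
\begin{equation}\label{eq:ab}
\begin{aligned}
a_n&=\frac{\frac12-F_n^*(v)}{F'(v)},\\
b_n&=\frac{\frac12-[F_n^*(v+\xi)-F_n^*(v-\xi)]}{G'(\xi)}-\frac{F'(v+\xi)-F'(v-\xi)}{G'(\xi)}\,a_n .
\end{aligned}
\end{equation}
For $r>0$, let $e_n(r)$ be the largest value of $|F_n^*(x+h)-F_n^*(x)-F'(x)h|$ over the six pairs
\begin{equation}\label{eq:six}
(x,h)=(v,\ a_n\pm r),\quad (v+\xi,\ a_n+b_n\pm r),\quad (v-\xi,\ a_n-b_n\pm r).
\end{equation}
Put $c=\min\{F'(v),G'(\xi)\}$. The second lemma is deterministic and holds with or without ties.

\begin{lemma}\label{lem:trap}
If $2e_n(r)+\kappa/n<cr$, then $|\vs-v-a_n|\le r$ and $|\xs-\xi-b_n|\le 2r$.
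\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Write $u=v+a_n$ and $w_\pm=\xi+b_n\pm r$. The six points $x+h$ are $u\pm r$, $u+w_\pm$ and $u-w_\pm$. Replacing $F_n^*(x+h)$ by $F_n^*(x)+F'(x)h$ and using \eqref{eq:ab}, we get
\begin{align*}
\bigl|F_n^*(u\pm r)-\bigl(\tfrac12\pm F'(v)r\bigr)\bigr|&\le e_n(r),\\
\bigl|F_n^*(u+w_\pm)-F_n^*(u-w_\pm)-\bigl(\tfrac12\pm G'(\xi)r\bigr)\bigr|&\le 2e_n(r).
\end{align*}
By the first line and the hypothesis, more than $n/2+\kappa$ of the $X_i^*$ are $\le u+r$, and fewer than $n/2-\kappa$ are $\le u-r$. So $|\vs-u|\le r$ by \eqref{eq:rule}.

By the second line, $(u-w_+,u+w_+]$ contains more than $n/2+\kappa$ of the $X_i^*$, and each of these has $|X_i^*-\vs|\le w_++r$. Likewise $(u-w_-,u+w_-]$, which is empty if $w_-\le0$, contains fewer than $n/2-\kappa$ of the $X_i^*$, and it contains every one with $|X_i^*-\vs|<w_--r$. So $w_--r\le\xs\le w_++r$ by \eqref{eq:rule}.
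\end{proof}

The main theorem follows by bounding $e_n(r)$ with Lemma~\ref{lem:count}.

\begin{theorem}\label{th:strong}
Assume \eqref{eq:A}, and let $F$ be twice differentiable at $v$ and $v\pm\xi$. More generally, it is enough that
\begin{equation}\label{eq:taylor}
F(x+h)=F(x)+F'(x)h+O(h^2)\quad\text{as } h\to0,\qquad x\in\{v-\xi,\,v,\,v+\xi\}.
\end{equation}
Then
\[
\xs-\xi=\frac{\frac12-[F_n^*(v+\xi)-F_n^*(v-\xi)]}{G'(\xi)}
-\frac{F'(v+\xi)-F'(v-\xi)}{G'(\xi)}\,\frac{\frac12-F_n^*(v)}{F'(v)}+R_n
\]
and $\vs-v=[\frac12-F_n^*(v)]/F'(v)+R_n'$, where
\[
|R_n|+|R_n'|=O\bigl(n^{-3/4}(\log n)^{3/4}\bigr)\quad a.s.
\]
In particular, this holds for $\xs=\MAD_n^*$ and for $\xs=\hat\xi^*_{n,m,l}$ with any fixed $l,m\ge1$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:strong}]
The inequalities below hold a.s.\ for all large $n$, and the constants $A,B,C$ depend only on $F$. Lemma~\ref{lem:count} with $I_n=(-\infty,x]$ and $\lambda_n=\delta_n$ gives $|F_n^*(x)-F(x)|\le9\delta_n$ for $x=v,\,v\pm\xi$. Hence $|a_n|+|b_n|\le A\delta_n$, by \eqref{eq:half} and \eqref{eq:ab}.

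Let $r_n=o(\delta_n)$ be positive constants, and take any one of the six pairs $(x,h)$ in \eqref{eq:six} with $r=r_n$. Let $I_n$ be the interval between $x$ and $x+h$, open on the left and closed on the right. Since $|h|\le(A+1)\delta_n$ and $F$ is differentiable at $x$, we have $F(I_n)\le B\delta_n$. Moreover, $I_n$ is determined by
\[
\bigl(F_n^*(v-\xi),\,F_n^*(v),\,F_n^*(v+\xi)\bigr)\in\{0,\tfrac1n,\ldots,1\}^3 .
\]
Lemma~\ref{lem:count} therefore applies, and with $\lambda_n=\delta_n^{1/2}$ it gives
\begin{equation}\label{eq:key}
\bigl|F_n^*(x+h)-F_n^*(x)-[F(x+h)-F(x)]\bigr|\le C\delta_n^{3/2},\qquad C=4B+5 .
\end{equation}

Now choose $r_n=3C\delta_n^{3/2}/c$. By \eqref{eq:taylor} and \eqref{eq:key},
\[
2e_n(r_n)+\kappa/n\le 2C\delta_n^{3/2}+O(\delta_n^2)<cr_n ,
\]
and Lemma~\ref{lem:trap} gives $|R_n'|\le r_n$ and $|R_n|\le2r_n$.
\end{proof}

\begin{remark}\label{rem:sign}
In the arXiv version of \citet{LLH2018}, the second term of the representation is printed with a plus sign. This is an algebraic slip: the two displays preceding their equation (8) yield the minus sign, which also agrees with the known influence function of the MAD \citep[see, e.g.,][Section 3.1]{YH2026}. The two formulas differ by $2[F'(v+\xi)-F'(v-\xi)]a_n/G'(\xi)$, so they coincide when $F'(v+\xi)=F'(v-\xi)$.

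Otherwise, as for the exponential law, the printed formula is false, because $a_n$ is not $o_p(n^{-1/2})$. Indeed, $F_n(v)\to1/2$ a.s., so by the binomial central limit theorem the conditional distribution function of $2\sqrt n\,[F_n^*(v)-F_n(v)]$ a.s.\ converges uniformly to the standard normal one. An interval of length $2$ has standard normal mass below $0.7$. Hence $\limsup_n\P(2\sqrt n\,|F_n^*(v)-\frac12|\le1)\le0.7$.
\end{remark}

\section{Weak Bahadur representation}\label{sec:weak}

Inequality \eqref{eq:key} was obtained from \eqref{eq:A} alone, for any positive constants $r_n=o(\delta_n)$. A different choice of $r_n$ gives Theorems 3 and 4 of \citet{LLH2018}, with the same correction of sign and without their assumption that $F$ is continuous near $v\pm\xi$.

\begin{theorem}\label{th:weak}
Under \eqref{eq:A} alone, the remainders $R_n$ and $R_n'$ defined in Theorem~\ref{th:strong} are $o_p(n^{-1/2})$.
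\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:weak}]
Conditioning on the data shows that
\[
\E[F_n^*(x)-F(x)]^2=\E[F_n^*(x)-F_n(x)]^2+\E[F_n(x)-F(x)]^2\le\frac1{2n},
\]
so $a_n$ and $b_n$ are $O_p(n^{-1/2})$. Fix $\epsilon>0$ and take $r_n=\epsilon n^{-1/2}$. Each $h$ in \eqref{eq:six} is then $O_p(n^{-1/2})$, and differentiability gives $F(x+h)-F(x)-F'(x)h=o_p(n^{-1/2})$. Together with \eqref{eq:key}, this shows that $e_n(r_n)=o_p(n^{-1/2})$. By Lemma~\ref{lem:trap}, $|R_n|+|R_n'|\le3\epsilon n^{-1/2}$ with probability tending to one.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Resampling enters the proof of Theorem~\ref{th:strong} only through the bound $\E e^{s(N^*-np)}\le e^{4nps^2}$ for $|s|\le1/2$. The count $N$ satisfies the same bound, so replacing $F_n^*$ by $F_n$ proves the corresponding representation for the ordinary sample MAD. We have not revisited the application to the projection depth weighted mean in \citet[Theorem 6]{LLH2018}. The function $f$ used there inherits the coefficient discussed in Remark~\ref{rem:sign} and needs the same change of sign.

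\begin{thebibliography}{99}

\bibitem[Bahadur(1966)]{Bah1966}
Bahadur, R. R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37, 577--580.

\bibitem[Chernoff(1952)]{Che1952}
Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23, 493--507.

\bibitem[Ghosh(1971)]{Gho1971}
Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist.} 42, 1957--1961.

\bibitem[Gribkova and Helmers(2011)]{GH2011}
Gribkova, N. and Helmers, R. (2011). On the Bahadur--Kiefer representation for intermediate sample quantiles. arXiv:1106.2260.

\bibitem[Hall and Welsh(1985)]{HW1985}
Hall, P. and Welsh, A. H. (1985). Limit theorems for the median deviation. \emph{Ann. Inst. Statist. Math.} 37, 27--36.

\bibitem[Liu et al.(2018)]{LLH2018}
Liu, Q., Liu, X. and Hu, Z. (2018). Bahadur representations for the bootstrap median absolute deviation and the application to projection depth weighted mean. arXiv:1802.10302.

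\bibitem[Mazumder and Serfling(2009)]{MS2009}
Mazumder, S. and Serfling, R. (2009). Bahadur representations for the median absolute deviation and its modifications. \emph{Statist. Probab. Lett.} 79, 1774--1783.

\bibitem[Pollard(1991)]{Pol1991}
Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

\bibitem[Reiss(1989)]{Rei1989}
Reiss, R.-D. (1989). \emph{Approximate Distributions of Order Statistics}. Springer, New York.

\bibitem[van der Vaart(1998)]{vdV1998}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Welsh(1986)]{Wel1986}
Welsh, A. H. (1986). Bahadur representations for robust scale estimators based on regression residuals. \emph{Ann. Statist.} 14, 1246--1251.

\bibitem[Yao and Hoorn(2026)]{YH2026}
Yao, J. and Hoorn, J. F. (2026). Inference for robust-reference distance-profile correlation: regular theory and finite-sample behavior. arXiv:2612.00297.

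\bibitem[Zuo(2015)]{Zuo2015}
Zuo, Y. (2015). Bahadur representations for bootstrap quantiles. \emph{Metrika} 78, 597--610.

\bibitem[Zuo et al.(2004)]{ZCH2004}
Zuo, Y., Cui, H. and He, X. (2004). On the Stahel--Donoho estimator and depth-weighted means of multivariate data. \emph{Ann. Statist.} 32, 167--188.

\end{thebibliography}

\end{document}
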